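# Bounded Splitting in Lifted Inference on Populations That Look Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Before lifted inference can sum out a parameterized random variable, it must split a parfactor into pieces on which a constraint has a constant number of solutions. For inequality constraints, the number of pieces does not depend on the population size. For constraints that mention a randomly drawn relation, splitting ends in propositionalization. We show that no first-order property of random relations is responsible for this difference. For every finite set of relation symbols, we construct populations that eventually satisfy every first-order sentence true of almost all populations, but on which each constraint needs only a bounded number of pieces. The same holds for every fixed sequence of lifted operations. In particular, there are finite graphs converging to the countable random graph in which each subgraph extension count takes boundedly many values. This refutes a conjecture of Anscombe, Macpherson, Steinhorn and Wolf.

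## 1 INTRODUCTION

Lifted inference (Poole, 2003; de Salvo Braz et al., 2007; Milch et al., 2008) performs one computation on behalf of many ground factors. Kisyński and Poole (2009) showed how strongly its cost depends on counting the solutions of constraints. They studied inequality constraints, for which the number of cases is governed by Bell numbers and is independent of the population size. Taghipour et al. (2013) later allowed arbitrary relations as constraints. Their algorithm splits a parfactor by grouping the substitutions that have equal counts.

This raises the question of which relations keep the number of groups bounded. The standard examples are highly symmetric, algebraic or of bounded degree. At the other extreme are relations with the *extension property*: every way in which a new individual could be related to a few given individuals actually occurs. Random relations have this property, and they destroy lifting. Anscombe et al. (2024), who study exact counting in model theory, made a conjecture which implies that the extension property always forces an unbounded number of groups.

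In this paper we show that it does not. For relations of any arity, we construct populations with extension properties of arbitrarily high order on which every constraint has a bounded number of different counts. The bound depends only on the relation symbols and the number of parameters. The main tool is a *masking* operation. It embeds an arbitrary subset of a vector space in a larger set whose low-order counts take few values.

Section 2 fixes notation, and Section 3 reviews the role of counts in lifted inference and what is known about them. Section 4 develops a method for evaluating the sums that arise in our construction. The results are stated and proved in Section 5.

## 2 PRELIMINARIES

### 2.1 CONSTRAINTS AND COUNTS

Let $L$ be a finite set of relation symbols of positive arity. A *population* is a finite set of *individuals* with an interpretation of these symbols. A *parameter* is a logical variable. A *constraint* is a Boolean combination of equalities between parameters and atoms $R(X_1,\dots,X_r)$, where $R\in L$.

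Given a constraint $\mathcal C(\bar X,\bar Y)$, its *count function* sends a tuple $\bar a$ of individuals to

$$\#_{\bar X}\,\mathcal C(\bar a)=|\{\bar x:\mathcal C(\bar x,\bar a)\}|.$$

We allow $\bar X$ to be empty. Constants need no separate treatment, because they can be regarded as further members of $\bar Y$.

**Example 1.** Let $\mathcal C$ be $X\ne Y_1\wedge\dots\wedge X\ne Y_k$. Its count is the population size minus the number of different entries of $\bar a$. It takes at most $k$ values in any population.

### 2.2 THE EXTENSION PROPERTY

Take at most $k$ individuals. Assign truth values arbitrarily to all relational atoms that contain a parameter $X$ and otherwise contain only these individuals. A population has the *$k$-extension property* if every such assignment is realized by substituting some other individual for $X$.

A first-order sentence holds in almost all populations if and only if it follows from the $k$-extension property for some $k$ (Fagin, 1976). The corresponding properties of undirected graphs axiomatize the countable random graph.

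## 3 LIFTED INFERENCE AND COUNTS

### 3.1 SUMMING OUT

A *parfactor* $\langle\mathcal C,\mathcal V,\mathcal F\rangle$ stands for one copy of the factor $\mathcal F$, on the parameterized random variables $\mathcal V$, for each solution of $\mathcal C$. Suppose we sum out $f(X,\bar Y)$ from $\langle\mathcal C,\{e(\bar Y),f(X,\bar Y)\},\mathcal F\rangle$. The factor left on $e(\bar a)$ is

$$\Big(\sum_{z\in range(f)}\mathcal F(\cdot,z)\Big)^{\#_X\mathcal C(\bar a)}.$$

In general, then, the result splits into one parfactor for each value of the count function.

**Example 2.** In a random graph, with probability tending to one, no two vertices have the same multiset of neighbor degrees (Babai et al., 1980). Two rounds of grouping by counts therefore separate all individuals.

**Example 3.** Large Paley graphs have the $k$-extension property (Blass et al., 1981). The number of common neighbors of $a,b,c$ depends on the number of points of the curve $y^2=(x-a)(x-b)(x-c)$. Over large prime fields it takes unboundedly many values.

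**Example 4.** Join two vectors of $\mathbb F_2^{2d}$ when their symplectic product is 1. By Witt's theorem there are boundedly many orbits on tuples of each length, so every count takes boundedly many values. However, no vertex is adjacent to all of $a$, $b$ and $a+b$, so the 3-extension property fails.

### 3.2 EXACT CLASSES

Cameron (1980) classified the graphs in which the number of common neighbors of up to five vertices depends only on the subgraph they induce. They are the disjoint unions of equal cliques, their complements and two small graphs. Heinrich et al. (2020) extended the classification to vertex-colored graphs. These results do not cover groups of substitutions that are defined by the counts themselves.

Anscombe et al. (2024) call a class of finite structures, in any first-order language, a *multidimensional exact class* if the following holds for each formula $\varphi(\bar X,\bar Y)$. Finitely many formulas in $\bar Y$ partition the tuples so that, in each structure, $\#_{\bar X}\varphi$ is constant on each part. Their examples include graphs of bounded degree, finite abelian groups, and expansions of structures with boundedly many orbits on quadruples. The last example builds on Cherlin and Hrushovski (2003) and Wolf (2020).

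They prove that the random graph is not itself elementarily equivalent to an ultraproduct of such a class. Part (ii) of their Conjecture 7.0.3 goes further. It says that no unstable homogeneous structure in a finite relational language is elementarily equivalent to a structure *interpretable* in such an ultraproduct. Corollary 1 below refutes this part of the conjecture.

## 4 EVALUATING BILINEAR SUMS

All vector spaces are finite and over $\mathbb F_2$. We write $\chi(c)=(-1)^c$, and $[\cdot]$ for the indicator of a condition.

In each proof, *bounded* means bounded in terms of the quantities named there, and never in terms of the dimensions of the ambient spaces. We repeatedly use one observation: a sum of boundedly many terms, each drawn from one set of bounded size, has boundedly many possible values.

### 4.1 WAVES

For $d\in\mathbb F_2^t$ and $z\in W^t$, put $d\cdot z=\sum_jd_jz_j\in W$. For a subspace $C\le\mathbb F_2^t$, the space $C\otimes W$ consists of those $z\in W^t$ with $d\cdot z=0$ for all $d\in C^\perp$.

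A *linear constraint* on $z$ is a conjunction of equations $d\cdot z=c$ with $c\in W$. Such equations treat each $z_j$ as a whole vector. The solution set is empty or a coset of some $C\otimes W$.

A *wave* on $W^t$ is the indicator of a linear constraint multiplied by $\chi(\ell(z))$, where $\ell:W^t\to\mathbb F_2$ is any affine function. Products and negatives of waves are waves, and so is the zero function.

**Lemma 1.**

*(i) If $\psi$ is a wave on $W^t\times W^m$, then $\sum_v\psi(z,v)=|W|^j\psi'(z)$ for some wave $\psi'$ and $0\le j\le m$.*

*(ii) If $\psi$ is a wave on $(W^*)^t$, then $\sum_\mu\psi(\mu)\chi(\mu(z))=|W|^j\psi'(z)$ for some wave $\psi'$ on $W^t$ and $0\le j\le t$.*

*Proof.* We may assume that $\psi$ is nonzero.

(i) Let the support be a coset of $C\otimes W$. Let $C_0$ consist of the vectors of $C$ that vanish on the first $t$ coordinates. If the linear part of $\ell$ is nonzero on $C_0\otimes W$, the sum vanishes. Otherwise $\ell$ descends to the projection of the support. This projection is given by a linear constraint, and each fiber has size $|W|^{\dim C_0}$.

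(ii) Write the support as $\mu^0+C\otimes W^*$ and the affine function as $\mu(v)+c$. The sum is

$$|W|^{\dim C}\,\chi(\mu^0(z+v)+c)\,[z+v\in C^\perp\otimes W].\qquad\square$$

For $Z\subseteq W$ and a real number $t\ge0$, define the *spectrum*

$$\mathrm{Sp}_t(Z)=\Big\{\sum_{z\in Z^n}\psi(z):\ 0\le n\le t,\ \psi\text{ a wave on }W^n\Big\}.$$

**Example 5.** If $Z$ is a subspace, its spectrum contains only $0$ and the numbers $\pm|Z|^j$ with $j\le t$. If $Z$ is a basis, then $\mathrm{Sp}_1(Z)$ already has more than $|Z|$ elements.

### 4.2 GENERIC FORMS

A trilinear form $T:\Lambda\times P\times Q\to\mathbb F_2$ induces linear maps

$$T_P:\Lambda\otimes P\to Q^*,\qquad T_Q:\Lambda\otimes Q\to P^*.$$

Fix a subspace $Q_0\le Q$. We call $T$ *$(\alpha,\kappa)$-generic over $Q_0$* if two conditions hold.

- **(G1)** For every $B\le P$ with $\dim B\le\kappa$, the kernel of $T_P$ on $\Lambda\otimes B$ has dimension at most $\alpha^{-1}\dim B$.
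- **(G2)** For every $Q_0\le Y\le Q$ with $\dim(Y/Q_0)\le\kappa$, the kernel of $T_Q$ on $\Lambda\otimes Y$ has dimension at most $\alpha\dim(Y/Q_0)$.

**Lemma 2.** *Fix $\Lambda$, $Q_0$, $\alpha>0$ and $\kappa$. For all sufficiently large $p$, an $(\alpha,\kappa)$-generic form exists with $P=\mathbb F_2^p$ and $Q=Q_0\oplus\mathbb F_2^q$, where $q=\lfloor\alpha p\rfloor$.*

*Proof.* Choose $T$ uniformly at random. Fix $d\le\kappa$ and put $e=\lfloor\alpha d\rfloor+1$. There are at most $2^{qd}$ spaces $Y\ge Q_0$ with $\dim(Y/Q_0)=d$. For each, the number of independent $e$-tuples in $\Lambda\otimes Y$ does not depend on $p$. Such a tuple lies in the kernel with probability $2^{-pe}$. Hence (G2) fails for this $d$ with probability $O(2^{qd-pe})$, which tends to zero.

For (G1), take $e=\lfloor d/\alpha\rfloor+1$. The failure probability is $O(2^{pd-qe})$, which also tends to zero. □

### 4.3 LOCALIZATION

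Let $I$ and $J$ be finite sets, $\lambda_{ij}\in\Lambda$ and $\xi_j\in Q^*$. For $b\in P^I$ and $y\in Q^J$, put

$$\Phi(b,y)=\sum_{i,j}T(\lambda_{ij},b_i,y_j)+\sum_j\xi_j(y_j).$$

Given subspaces $C_1\le\mathbb F_2^I$ and $C_2\le\mathbb F_2^J$, we need to evaluate

$$\sum_{b\in b^0+C_1\otimes P}\ \sum_{y\in y^0+C_2\otimes Q}\chi(\Phi(b,y)).\tag{1}$$

A pair of subspaces $D\le C_1$, $F\le C_2$ is *isotropic* if $\sum_{i,j}d_if_j\lambda_{ij}=0$ for all $d\in D$ and $f\in F$. It is *optimal* if it has the largest *weight* $\dim D+\alpha\dim F$ among isotropic pairs.

The next lemma confines (1) to small subspaces that do not depend on $\lambda$. Its closure argument with an irrational exponent comes from Shelah and Spencer (1988); see also the predimensions of Hrushovski (1993). Optimizing over subspaces to find generic ranks is familiar from quiver representations (Crawley-Boevey, 1996).

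**Lemma 3.** *Let $\alpha>0$ be irrational and let $m$ be a positive integer. Let $T$ be $(\alpha,\kappa)$-generic over $Q_0$, where $\kappa$ is sufficiently large in terms of $\alpha$ and $m$. Take $B_0\le P$, $Q_0\le Y_0\le Q$ and $\Xi\le Q^*$ such that $B_0$, $Y_0/Q_0$ and $\Xi$ have dimension at most $m$. Then there are subspaces $B\ge B_0$ and $Y\ge Y_0$ with the following properties.*

*(i) The sizes of $B$, of $Y/Q_0$, and of*

$$\mathcal N_P=\{\tau\in\Lambda\otimes B:T_P\tau\in\Xi\},\qquad \mathcal N_Q=\{\tau\in\Lambda\otimes Y:T_Q\tau=0\}$$

*are bounded in terms of $\alpha$ and $m$.*

*(ii) Consider any sum (1) with $|I|,|J|\le m$, $b^0\in B_0^I$, $y^0\in Y_0^J$ and all $\xi_j\in\Xi$. Let $(D,F)$ be optimal, and choose complements $C_1=D\oplus D'$ and $C_2=F\oplus F'$. Then (1) equals*

$$|P|^{\dim D}|Q|^{\dim F}\sum_{b,y}\chi(\Phi(b,y)),$$

*where $b\in b^0+D'\otimes B$ and $y\in y^0+F'\otimes Y$ range over the solutions of*

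$$T_Q\Big(\sum_{i,j}d_i\lambda_{ij}\otimes y_j\Big)=0\qquad(d\in D),\tag{2}$$

$$T_P\Big(\sum_{i,j}f_j\lambda_{ij}\otimes b_i\Big)=f\cdot\xi\qquad(f\in F).\tag{3}$$

*Proof.* For $B\le P$, let $n(B)$ be the dimension of $\{\tau\in\Lambda\otimes B:T_P\tau\in\Xi\}$. Start from $B=B_0$. As long as possible, replace $B$ by some $\tilde B\ge B$ with

$$1\le g=\dim(\tilde B/B)\le m,\qquad n(\tilde B)-n(B)\ge g/\alpha .$$

Since $\alpha$ is irrational, each replacement raises $n(B)-\alpha^{-1}\dim B$ by at least

$$\varepsilon=\min_{1\le g\le m}\big(\lceil g/\alpha\rceil-g/\alpha\big)>0.$$

This quantity is initially at least $-m/\alpha$. By (G1), it is at most $m$ while $\dim B\le\kappa$. For large $\kappa$, the process therefore stops within $(m+m/\alpha)/\varepsilon$ steps.

Construct $Y$ from $Y_0$ in the same way. Use the kernel of $T_Q$, the threshold $\alpha g$ and (G2), and measure dimensions over $Q_0$. Conditions (G1) and (G2) now give (i).

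For (ii), add $b'\in D\otimes P$ to $b$ and $y'\in F\otimes Q$ to $y$. By isotropy, $\Phi$ changes by a linear function of $(b',y')$. This function is zero exactly when (2) and (3) hold. Summing over $b'$ and $y'$ proves the formula with $P,Q$ in place of $B,Y$. It remains to show that all solutions have their entries in $B$ and $Y$.

Let $y\in y^0+F'\otimes Q$ satisfy (2), and let $\tilde Y$ be the span of $Y$ and the entries of $y$. Suppose that $g=\dim(\tilde Y/Y)\ge1$. Modulo $Y$ we can write

$$y=\sum_{l=1}^gf^l\otimes v_l,$$

where the $v_l$ form a basis of $\tilde Y/Y$ and the $f^l\in F'$ are independent.

Let $\tilde{\mathcal N}$ be the kernel of $T_Q$ on $\Lambda\otimes\tilde Y$. Sending $d$ to the tensor in (2) defines a linear map $D\to\tilde{\mathcal N}/\mathcal N_Q$. By the stopping rule, its rank is less than $\alpha g$. If $d$ belongs to its kernel $D_1$, the tensor lies in $\Lambda\otimes Y$, so $\sum_{i,j}d_if^l_j\lambda_{ij}=0$ for every $l$. Thus $(D_1,F+\langle f^1,\dots,f^g\rangle)$ is isotropic and has larger weight than $(D,F)$, a contradiction.

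In the same way, a solution of (3) outside $B^I$ would enlarge $D$ by $g\ge1$ dimensions while removing fewer than $g/\alpha$ dimensions from $F$. This also increases the weight. □

## 5 THEORETICAL RESULTS

We first construct subsets of vector spaces that contain every small pattern and have small spectra. We then use a generic form to make these patterns available above every tuple of individuals.

### 5.1 MASKING

We enlarge $Z\subseteq W$ by passing a generic affine subspace through each of its points. Each subspace has codimension about a $1/\alpha$ fraction of the new dimension. Translates of fewer than $\alpha$ different such subspaces meet in a set whose size does not depend on the translations. Coincidences among the points of $Z$ are then invisible to short sums.

**Lemma 4.** *Let $Z\subseteq W$, let $\alpha>1$ be irrational, and let $t_{\max}$ be given. There are $Q\ge W$ and $Z'\subseteq Q$ with $Z'\cap W=Z$ such that, for all $t\le t_{\max}$:*

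*(i) $|\mathrm{Sp}_t(Z')|$ is bounded in terms of $\alpha$, $t$ and $|\mathrm{Sp}_{\alpha t}(Z)|$;*

*(ii) if $2^t<\alpha$, then $|\mathrm{Sp}_t(Z')|$ is bounded in terms of $\alpha$ and $t$ alone.*

*Proof.* Let $\Lambda$ have a basis $(e_a)_{a\in Z}$. Choose $T$ generic over $Q_0=W$, with $\kappa$ large enough for all uses of Lemma 3 below. Define

$$H_a(y)=T_Q(e_a\otimes y),\qquad U_a=a+\ker H_a,\qquad Z'=\bigcup_{a\in Z}U_a .$$

By (G2), each $H_a$ is injective on $W$. Hence $U_a\cap W=\{a\}$ and $Z'\cap W=Z$. If $y\notin W$, the tensors $e_a\otimes(y+a)$ with $y\in U_a$ are independent elements of the kernel of $T_Q$ on $\Lambda\otimes(W+\langle y\rangle)$. Thus every point lies in at most $\alpha$ of the sets $U_a$.

In the rest of the proof, bounds depend on $\alpha$ and $t$. It suffices to treat an integer $t$ and a wave on $Q^t$ of the form

$$\chi\Big(\sum_j\xi_j(y_j)\Big)\,[y\in y^0+C\otimes Q].$$

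*Step 1: inclusion–exclusion.* We have

$$[y_j\in Z']=\sum_{\substack{A_j\subseteq Z\\1\le|A_j|\le\alpha}}(-1)^{|A_j|-1}\prod_{a\in A_j}[y_j\in U_a].$$

Multiply these identities over $j$. List $\bigcup_jA_j$ as $a_1,\dots,a_n$ in all $n!$ orders, and put $S_i=\{j:a_i\in A_j\}$. Here $n\le\alpha t$. The sum of the wave over $(Z')^t$ becomes a combination, with coefficients $\pm1/n!$, of boundedly many sums

$$\sum_{\substack{a_1,\dots,a_n\in Z\\\text{distinct}}}\ \sum_{y\in y^0+C\otimes Q}\chi\Big(\sum_j\xi_j(y_j)\Big)\prod_{i}\prod_{j\in S_i}[H_{a_i}(y_j+a_i)=0].\tag{4}$$

Fix one of them.

*Step 2: localization.* Substitute

$$[H_a(v)=0]=|P|^{-1}\sum_{b\in P}\chi(T(e_a,b,v)).$$

For fixed $a_1,\dots,a_n$, the inner sum is now a power of $|P|$ times a sum (1), with

$$\Phi=\sum_i\sum_{j\in S_i}T(e_{a_i},b_{ij},y_j+a_i)+\sum_j\xi_j(y_j).$$

The $a_i$ are treated as additional, fixed entries of $y$. Apply Lemma 3 with $B_0=0$, with $Y_0$ spanned by $W$ and the entries of $y^0$, and with $\Xi$ spanned by the $\xi_j$. The spaces $B$ and $Y$ do not depend on the $a_i$.

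Write a vector indexing the $b$-variables as $(d_1,\dots,d_n)$, where $d_i\in\mathbb F_2^{S_i}\le\mathbb F_2^t$. Because the $e_{a_i}$ are independent, isotropy means that $d_i\cdot f=0$ for every $i$. One optimal pair therefore serves for all choices of the $a_i$, and it has the form

$$D=\bigoplus_iD_i,\qquad D_i=\mathbb F_2^{S_i}\cap F^\perp .$$

Choose the complement $D'$ as a direct sum of complements $D_i'$. Put $b_i=(b_{ij})_{j\in S_i}$, and let $|d|\in\mathbb F_2$ be the parity of $d$. Equations (2) and (3) become

$$H_{a_i}(d\cdot y+|d|a_i)=0\qquad(1\le i\le n,\ d\in D_i),\tag{5}$$

$$T_P\Big(\sum_ie_{a_i}\otimes(f\cdot b_i)\Big)=f\cdot\xi\qquad(f\in F).\tag{6}$$

The factor in front of the localized sum is a product of powers of $|P|$ and $|Q|$ with bounded exponents.

*Step 3: exceptional points.* Write each tensor as $\sum_ae_a\otimes v_a$, and call $\{a:v_a\ne0\}$ its support. Let $E$ be the union of the supports of size at most $n$ that occur in $\mathcal N_P$ or $\mathcal N_Q$. Then $E$ has bounded size. Call an index $i$ *free* if $a_i\notin E$.

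For a free index, (5) is equivalent to

$$d\cdot y=|d|a_i\qquad(d\in D_i).\tag{7}$$

Also, (6) forces $f\cdot b_i=0$ for every $f\in F$. So $b_i$ lies in both $D_i\otimes B$ and $D_i'\otimes B$, and hence $b_i=0$.

Divide the sum into cases by fixing the following data:

- the set of free indices, and the values $a_i\in E$ at the other indices;
- the tuple $b$, with $b_i=0$ at free indices;
- the values $d\cdot y$ for each non-free $i$ and each $d\in D_i$;
- the class of $y$ modulo $F'\otimes W$.

There are boundedly many cases. For the third item, note that (5) places $d\cdot y$ in a fixed translate of $Y\cap\ker H_{a_i}$, which has size at most $|\mathcal N_Q|$.

Within a case, (6) involves only fixed data. We discard the cases in which it fails. In each remaining case, write $y=y^1+v$ with $y^1$ fixed and $v\in F'\otimes W$. The function $\Phi$ is affine in $v$ and does not involve the free $a_i$. Equations (7) and the fixed values $d\cdot y$ form a linear constraint on $v$ and the free $a_i$; an equation whose constant lies outside $W$ simply has no solution. The contribution of the case is therefore

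$$\sum_{\substack{(a_i)_{i\text{ free}}\\\text{distinct, in }Z\setminus E}}\ \sum_{v\in W^t}\psi\big((a_i),v\big)\tag{8}$$

for a wave $\psi$.

*Step 4: proof of (i).* Sum out $v$ by Lemma 1(i). Impose distinctness and avoidance of $E$ by expanding products of the factors $1-[a_i=a_{i'}]$ and $1-[a_i=c]$, where $c\in E$. Then (8) is a sum of boundedly many terms from the sets $|W|^j\,\mathrm{Sp}_{\alpha t}(Z)$, $0\le j\le t$. This proves (i).

*Step 5: proof of (ii).* Assume that $2^t<\alpha$ and that (8) has a nonzero term. Call a free index $i$ *odd* if $D_i$ contains a vector $d_i$ of odd parity. For such an index, $a_i=d_i\cdot y$. The $a_i$ are distinct, so the $d_i$ are distinct, and there are at most $2^t$ odd indices.

For a free index, let $\bar D_i$ be the even-parity subspace of $D_i$. For a non-free index, let $\bar D_i=D_i$. The case determines $d\cdot y$ for all $d\in\bar D_i$. Moreover, $\bigoplus_i\bar D_i$ has codimension at most $2^t$ in $D$.

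Suppose a nonzero $f\in F'$ were orthogonal to every $\bar D_i$. Then $(\bigoplus_i\bar D_i,\ F+\langle f\rangle)$ would be isotropic, and its weight would exceed the optimum by at least $\alpha-2^t>0$. So there is no such $f$.

It follows that the case determines $v$. Indeed, applying any linear functional on $W$ to the entries of the difference of two solutions gives a vector of $F'$ orthogonal to every $\bar D_i$.

Thus the sign and the $a_i$ at odd indices are determined as well. The other free $a_i$ need only be distinct and avoid a bounded set. Hence (8) is $0$ or

$$\pm(|Z|-j)(|Z|-j-1)\cdots(|Z|-j-l+1)$$

with $j$ and $l$ bounded. These numbers form a set of bounded size, which proves (ii). □

### 5.2 RICH SETS WITH SMALL SPECTRA

Call $Z\subseteq W$ *$K$-rich* if the following holds. Let $U$ be a space of dimension at most $K$, let $\mathcal H\le\mathrm{Hom}(U,W)$ have codimension at most $K$, and let $S\subseteq U\setminus\{0\}$. Then some $h\in\mathcal H$ satisfies

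$$h(u)\in Z\iff u\in S\qquad(u\ne0).$$

If $W\le W'$ and $Z'\cap W=Z$, then richness passes from $Z$ to $Z'$, because we can intersect $\mathcal H$ with $\mathrm{Hom}(U,W)$.

**Lemma 5.** *A $K$-rich set exists for every $K\ge1$.*

*Proof.* Let $\dim W=d$ be large and choose $Z$ uniformly at random. Fix $U$, $\mathcal H$ and $S$.

For uniform $h\in\mathcal H$ and $u\ne0$, each value of $h(u)$ has probability at most $2^{K-d}$. Hence some $h\in\mathcal H$ maps $U\setminus\{0\}$ outside any given set of at most $2^{d-2K}$ points. Greedily, we find $2^{d-3K}$ injective maps in $\mathcal H$ whose images meet pairwise only in $0$.

Each of these maps realizes $S$ with probability at least $2^{-2^K}$, independently of the others. The probability that all fail is at most $\exp(-2^{d-3K-2^K})$. Up to isomorphism of $U$, there are at most $(K+1)2^{K^2d}2^{2^K}$ triples $(U,\mathcal H,S)$. A union bound completes the proof. □

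One mask is not enough to give a rich set a uniformly small spectrum. A large $\alpha$ handles long sums, but it also worsens the bound for short ones. We apply a succession of masks, starting with the largest $\alpha$. Each mask hides from short sums the additional values created by its predecessors.

**Proposition 1.** *There is a function $\sigma$ such that, for every $K\ge1$, some $K$-rich set $Z$ satisfies $|\mathrm{Sp}_t(Z)|\le\sigma(t)$ for all $t=1,\dots,K$.*

*Proof.* Independently of $K$, fix irrational numbers $\alpha_1,\alpha_2,\dots$ with

$$\alpha_j>2^{j\pi_{j-1}},\qquad\text{where }\pi_0=1\text{ and }\pi_j=\alpha_1\cdots\alpha_j .$$

Let $Z_K$ be $K$-rich. For $j=K,\dots,1$, obtain $Z_{j-1}$ from $Z_j$ by Lemma 4, with $\alpha=\alpha_j$ and $t_{\max}=K\pi_{j-1}$. The set $Z=Z_0$ is $K$-rich.

Fix $t\le K$. Since $2^{t\pi_{t-1}}<\alpha_t$, Lemma 4(ii) bounds $|\mathrm{Sp}_{t\pi_{t-1}}(Z_{t-1})|$ in terms of $t$. For $j=t-1,\dots,1$, Lemma 4(i) turns a bound on $|\mathrm{Sp}_{t\pi_j}(Z_j)|$ into a bound on $|\mathrm{Sp}_{t\pi_{j-1}}(Z_{j-1})|$. The resulting bound on $|\mathrm{Sp}_t(Z_0)|$ involves only $t$ and $\alpha_1,\dots,\alpha_t$. □

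### 5.3 THE POPULATIONS

**Theorem 1.** *For every finite set $L$ of relation symbols, there are a function $s$ and populations $M_1,M_2,\dots$ such that:*

*(i) $M_k$ has the $k$-extension property;*

*(ii) for all $k$ and $w$, every count function of a constraint with at most $w$ parameters takes at most $s(w)$ values on $M_k$.*

*Proof.* Fix $k$. Take $Z\subseteq W$ from Proposition 1, with $K$ sufficiently large in terms of $L$ and $k$.

*Construction.* A *pattern* $\rho(X_1,\dots,X_r)$ is a relational atom whose parameters are $X_1,\dots,X_r$, in order of first occurrence. Every ground atom can be written uniquely as $\rho(z_1,\dots,z_r)$ with distinct $z_i$. Let $\Gamma$ be the finite set of triples $(\rho,i,j)$ with $1\le i,j\le r$.

Put $\Lambda=(W^*)^\Gamma\oplus(W^*)^\Gamma$, with coordinate embeddings $\iota_\gamma,\iota'_\gamma:W^*\to\Lambda$. Choose a $(\sqrt2,\kappa)$-generic form $T$ over $Q_0=0$, with $\kappa$ and then $p$ sufficiently large. The individuals of $M_k$ are the vectors of $A=P\oplus Q$.

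Define bilinear maps $\omega_\gamma:A\times A\to W$ by

$$\mu\big(\omega_\gamma((b,y),(b',y'))\big)=T(\iota_\gamma\mu,b,y')+T(\iota'_\gamma\mu,b',y)\qquad(\mu\in W^*).$$

Fix a nonzero vector $o\in A$ and put

$$\eta_{\rho,i}(z_1,\dots,z_r)=\omega_{(\rho,i,i)}(z_i,o)+\sum_{j\ne i}\omega_{(\rho,i,j)}(z_i,z_j).$$

For distinct $z_1,\dots,z_r$, declare $\rho(\bar z)$ true when $\eta_{\rho,i}(\bar z)\in Z$ for an odd number of indices $i$.

*(i)* Let $U$ be the span of $o$ and at most $k$ given individuals. Each $z\in A$ defines two linear maps $U^\Gamma\to W$:

$$h_z(\mathbf u)=\sum_\gamma\omega_\gamma(z,u_\gamma),\qquad h'_z(\mathbf u)=\sum_\gamma\omega_\gamma(u_\gamma,z).$$

We claim that the linear map $\Theta:z\mapsto(h_z,h'_z)$ has an image of codimension at most $3(k+1)$.

The dual of its target is $\Lambda\otimes U$. For $z=(b,y)$ and $u=(b_u,y_u)$, the tensor $\lambda\otimes u$ takes the value

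$$T(\lambda,b,y_u)+T(\bar\lambda,b_u,y)$$

on $\Theta(z)$, where the bar exchanges the two halves of $\Lambda$. So a tensor annihilates the image exactly when its projection to $\Lambda\otimes Q$ lies in $\ker T_Q$ and its barred projection to $\Lambda\otimes P$ lies in $\ker T_P$. These two projections determine the tensor. By (G1) and (G2), the annihilator has dimension at most $(\sqrt2+1/\sqrt2)\dim U\le3(k+1)$, as claimed.

Consequently $\mathcal H=\{h:(h,0)\in\operatorname{im}\Theta\}$ has codimension at most $3(k+1)$ in $\mathrm{Hom}(U^\Gamma,W)$.

Consider a new individual $z$ with $h'_z=0$. Take an atom $\rho(\bar z)$ in which $z_i=z$ and the other entries are among the given individuals. For $j\ne i$, the value $\eta_{\rho,j}(\bar z)$ does not depend on $z$. The remaining value is $\eta_{\rho,i}(\bar z)=h_z(\mathbf u)$. Here $\mathbf u\in U^\Gamma$ has entry $o$ at $(\rho,i,i)$, entry $z_j$ at $(\rho,i,j)$ for $j\ne i$, and zeros elsewhere.

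Different atoms give different nonzero vectors $\mathbf u$. Prescribing the truth values of the atoms therefore amounts to prescribing which of these vectors $h_z$ sends into $Z$. Richness supplies a suitable $h\in\mathcal H$. For large $p$, the fiber $\Theta^{-1}(h,0)$ has more than $k$ elements, so it contains a new individual.

*(ii)* First assume $w\le k$. Bounds now depend on $L$ and $w$.

The indicator of a constraint is an integer polynomial, determined by the constraint, in indicators of equalities and indicators $[\eta_{\rho,i}(\cdots)\in Z]$. In each monomial, an equality involving a counted parameter can be removed by substitution. Any other equality is simply true or false. Every count is thus a signed sum of boundedly many quantities

$$\sum_{\bar x}\prod_{e=1}^t[\eta_e(\bar x,\bar a)\in Z]=|W|^{-t}\sum_{v\in Z^t}\ \sum_{\mu\in(W^*)^t}\chi(\mu(v))\,G(\mu),\tag{9}$$

where $t$ is bounded, each $\eta_e$ is one of the expressions above, and

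$$G(\mu)=\sum_{\bar x}\chi\Big(\sum_e\mu_e(\eta_e(\bar x,\bar a))\Big).$$

We may assume that $t\le K$.

Separate the vectors of $A$ into their $P$ and $Q$ parts. Then $G(\mu)$ is a sum (1) with $\xi=0$. Its fixed entries are the parts of $\bar a$ and $o$. Each $\lambda_{ij}$ is a fixed sum of terms $\iota_\gamma\mu_e$ and $\iota'_\gamma\mu_e$. Lemma 3 gives spaces $B$ and $Y$ of bounded size that do not depend on $\mu$. The localized sum depends on $\mu$ in three ways.

1. The isotropy of a pair $(D,F)$ is a linear constraint on $\mu$. Select an optimal pair and its complements by a fixed rule. The indicator that a given pair is selected is then a signed sum of boundedly many indicators of linear constraints.

2. There are boundedly many choices of $b$ and $y$. For each, (2) and (3) say that certain tensors belong to $\mathcal N_Q$ and $\mathcal N_P$. Fix the members they equal, again in boundedly many ways. Expanding these equalities in bases of $Y$ and $B$, and in the summands of $\Lambda$, gives a linear constraint on $\mu$.

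3. For fixed $b$ and $y$, the function $\Phi$ is linear in $\mu$.

It follows that $G$ is a sum of boundedly many waves, with coefficients $|P|^i|Q|^j$ of bounded exponents. By Lemma 1(ii), (9) is a sum of boundedly many terms from sets

$$|P|^i\,|Q|^j\,|W|^{-l}\,\mathrm{Sp}_t(Z)$$

with $i,j,l$ bounded. These sets do not depend on $\bar a$, and Proposition 1 bounds their sizes.

This gives one bound for all $k\ge w$. For a given $w$, only finitely many populations have $k<w$, and we enlarge $s(w)$ to cover them. □

### 5.4 SEQUENCES OF LIFTED OPERATIONS

Splitting by counts creates new constraints, and later operations count their solutions. We now show that the bound survives this process.

Define *lifted expressions* inductively:

- the indicator of a constraint is an expression;
- any function of finitely many expressions is an expression;
- any function of the multiset of values that an expression takes, as one parameter ranges over the population, is an expression.

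Values may be numbers, factor tables or other objects, and the functions may depend on the population. The *shape* of an expression is its syntax tree with these functions forgotten.

View a parfactor as a map from substitutions to factor tables. Multiplication with correction exponents and the summing out of Section 3.1 are then lifted expressions. So is a round of belief propagation, as lifted by Singla and Domingos (2008).

**Theorem 2.** *On the populations $M_k$, the number of values of a lifted expression is bounded in terms of $L$ and the shape of the expression.*

*Proof.* Let $\mathcal A_w$ be the real span of the count functions of constraints with at most $w$ parameters. Up to equivalence there are finitely many such constraints. By Theorem 1, each member of $\mathcal A_w$ takes a number of values bounded in terms of $w$.

Renaming counted parameters apart shows that $\mathcal A_w\mathcal A_{w'}\subseteq\mathcal A_{w+w'}$. Summation over a parameter preserves $\mathcal A_w$. By Lagrange interpolation, the indicator of a level set of $f\in\mathcal A_w$ is a polynomial of bounded degree in $f$. It therefore belongs to $\mathcal A_{w'}$ for some $w'$ depending only on $w$.

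We prove by induction that an expression has boundedly many values, and that the indicators of its level sets lie in some $\mathcal A_w$ with $w$ bounded. This is clear for constraints.

For a function of several expressions, each level-set indicator is a sum of products of level-set indicators of the arguments.

A multiset of values is determined by the sums, over the chosen parameter, of the level-set indicators. There are boundedly many such sums, and they lie in $\mathcal A_w$. By the preceding paragraphs, they have the property being proved, and so does any function of them. □

Thus any fixed sequence of these operations has results that fit in boundedly many parfactors, provided constraints may be given extensionally, as in Taghipour et al. (2013).

**Corollary 1.** *For every finite relational language $L$, there is a multidimensional exact class in a countable language $L^+\supseteq L$ with an ultraproduct whose $L$-reduct is elementarily equivalent to the countable random $L$-structure. A model of the theory of the random graph is definable in such an ultraproduct. Hence Conjecture 7.0.3(ii) of Anscombe et al. (2024) is false.*

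*Proof.* For each first-order formula $\varphi(\bar X,\bar Y)$ and each $i\ge1$, add a predicate saying that $\#_{\bar X}\varphi(\bar Y)$ is the $i$-th smallest value of this function on $M_k$. Repeat with the enlarged language, and let $L^+$ be the union of the resulting countably many languages.

By induction, the indicator of each $L^+$-formula is a lifted expression whose shape is independent of $k$. So is its count function. By Theorem 2, finitely many of the new predicates give the required partition. The expanded populations therefore form a multidimensional exact class.

Every nonprincipal ultraproduct of them has all the extension properties, and these axiomatize the random $L$-structure. If $R\in L$ is binary, join $x$ and $y$ when exactly one of $R(x,y)$ and $R(y,x)$ holds. This defines a model of the theory of the random graph, which is homogeneous and unstable. □

## 6 CONCLUSIONS AND FUTURE WORK

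We showed that the number of pieces created by splitting can be independent of the population size even when the constraints mention relations that first-order logic cannot tell from random ones. Any proof that lifting fails on random relations must therefore use more than their first-order properties.

Our result is a statement about what is possible. The populations and the function $s$ are enormous, and we bound the number of parfactors, not the cost of storing their constraints. It would be useful to know the least possible growth of $s$, and whether there is an explicit construction of moderate size.

The bound in Theorem 2 grows with the number of operations. We do not know whether the extension properties are compatible with a bound that depends only on the number of parameters.
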